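# Learning the Generator of a Diffusion Is No Harder than Learning Its Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A reversible diffusion with known diffusion coefficient is determined by its invariant distribution. Generator learning uses this fact to recover dynamics from equilibrium samples. We determine how stable that recovery is. We assume a lower bound on the Bakry–Émery curvature, which allows any number of metastable wells. We prove that the resolvent and the time correlations of Lipschitz observables are then Lipschitz functions of the invariant distribution in the Wasserstein distance $W_2$. The constants involve no dimension, spectral gap, smoothness norm or lower bound on the density. The statement fails for every $W_p$ with $p<2$, and some curvature bound is necessary. Eigenvalues are stable in relative terms, and in nonnegative curvature $|\lambda_j^{-1/2}-\lambda_j'^{-1/2}|\le 2W_\infty$ for every $j\ge1$. Thus every Wasserstein estimator of the equilibrium yields an estimator of the resolvent with the same rate. We also give a robust energy risk whose guarantees need no source condition and no independence of the data.

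## 1 Introduction

Many molecular and physical systems are modeled by reversible stochastic differential equations (SDEs). The quantities of interest are dynamical: relaxation times, metastable states and forecasts. The available data are often static, consisting of configurations drawn approximately from the invariant distribution $\pi$.

Kostic, Lounici, Halconruy, Devergne and Pontil [1] showed how to pass from one to the other. When the diffusion coefficient is known, the energy of an observable is an expectation under $\pi$. The resolvent of the infinitesimal generator can therefore be learned by minimizing an empirical energy risk. Their bounds do not depend explicitly on the dimension. They do require exact independent samples and a source condition tying the unknown generator to a chosen kernel.

This leaves a more basic question. If $\pi$ is known to accuracy $\varepsilon$, how well is the dynamics known? Here $\varepsilon$ should be a transport distance, since finite samples, measurement noise and generative models all displace mass. The drift is a derivative of $\log\pi$, while transport distances behave like norms of order $-1$. Two derivatives separate the input from the coefficient of the SDE. We show that, under a one-sided curvature bound, they cost nothing.

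**Related work.** Girsanov-type estimates compare two diffusions through the difference of their drifts [2], which transport distances do not control linearly. Under curvature lower bounds, Ambrosio, Savaré and Zambotti [3] and Gigli, Mondino and Savaré [4] proved that the dynamics depends continuously on the measure. These results are qualitative. E. Milman [5] proved dimension-free stability of the spectral gap up to constant factors. Transport arguments for graph Laplacians [6] give eigenvalue errors of order $\sqrt{W_\infty}$.

The closest result is due to Chaubet and Divol [7]. They bound perturbations of eigenspaces by a negative Sobolev norm of the density, and deduce minimax rates. They work on a closed manifold, with densities that are bounded below and have two bounded derivatives, and their constants depend on all these data. In that setting they obtain stronger norms than ours, and faster eigenvalue rates by debiasing. Near-Lipschitz Wasserstein stability of a different object, the Kim–Milman map, is studied in [8].

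**Contributions.** **1)** A dimension-free commutator inequality between two generators and the optimal coupling of their equilibria. **2)** Lipschitz stability in $W_2$ of resolvents and time correlations, and of the whole two-time law for well-conditioned potentials. **3)** Relative perturbation bounds for all eigenvalues. **4)** Estimators that attain these rates from any Wasserstein approximation of $\pi$. **5)** Examples showing that the linear rate and the exponent $p=2$ are optimal.

## 2 Background and the problem

**Generator and intrinsic metric.** Consider a reversible diffusion $dX_t=a(X_t)dt+b(X_t)dW_t$ with known smooth $b$ and invertible $bb^\top$. The matrix $g=(bb^\top/2)^{-1}$ is a Riemannian metric on the state space $\mathcal X$. We take $(\mathcal X,g)$ to be connected, complete and without boundary. The distance $\mathsf d$, gradients, Lipschitz constants and Wasserstein distances all refer to $g$.

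For $\pi=e^{-V}\mathrm{vol}_g$, the generator, transfer operators and resolvent are
$$L=\Delta-\nabla V\cdot\nabla,\qquad P_t=e^{tL},\qquad R_\mu=(\mu-L)^{-1}.$$
Primes mark the objects attached to a second measure $\pi'$. We write $\|\cdot\|$ for the relevant $L^2$ norm and $C$ for absolute constants.

**Energy and spectrum.** All measures are probability measures with finite second moment. For any such $\nu$, set $\mathfrak E_\nu(u)=\int|\nabla u|^2d\nu$, and abbreviate $\mathfrak E=\mathfrak E_\pi$. Let $\mathcal F$ be the space of $C^1$ Lipschitz functions, and define
$$\lambda_j(\nu)=\inf_E\ \max_{0\ne u\in E}\ \mathfrak E_\nu(u)/\|u\|_{L^2(\nu)}^2 .$$
The infimum is over the $(j+1)$-dimensional subspaces $E\subset\mathcal F$ that inject into $L^2(\nu)$. The numbers $\lambda_j=\lambda_j(\pi)$ are the min–max values of $-L$. They are its eigenvalues when the resolvent is compact.

**Curvature.** For $K\ge0$, let $\mathcal C_K$ be the class of measures satisfying our one structural assumption:

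**(CB)** *Curvature bound.* $V$ is smooth and $\mathrm{Ric}_g+\nabla^2V\succeq-Kg$.

**Example 1 (Langevin).** For $dX_t=-\nabla V\,dt+\sqrt2\,dW_t$ on $\mathbb R^d$, (CB) reads $\nabla^2V\succeq-KI$. It does not limit the number of wells, the barrier heights or the stiffness of convex directions. The case $K=0$ is log-concavity.

**Example 2 (State-dependent noise).** On a closed manifold, every smooth elliptic reversible diffusion satisfies (CB) for some $K$.

We measure observables by
$$[f]=\mathrm{Lip}(f)+\sqrt K\,\|f\|_\infty,$$
with $[f]=\mathrm{Lip}(f)$ when $K=0$.

## 3 A transport framework for generator learning

We start with a way to move a test function from one measure to another. It is a direct combination of the Bakry–Émery gradient bound and Wang's Harnack inequality [9, 10].

**Proposition 1.** *Let $\pi\in\mathcal C_K$, $s>0$ and $c_s=1/(2s)+K$. For $u\in L^2(\pi)$ of finite energy and all $x,y\in\mathcal X$,*
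$$e^{-2Ks}|\nabla P_su|^2(y)\le e^{c_s\mathsf d(x,y)^2}P_s(|\nabla u|^2)(x).\tag{1}$$
*If $u$ is Lipschitz, then*
$$e^{-2Ks}|\nabla P_su|^2(y)\le P_s(|\nabla u|^2)(x)+c_s\mathrm{Lip}(u)^2\,\mathsf d(x,y)^2,\tag{2}$$
*and hence, for every measure $\nu$,*
$$e^{-2Ks}\,\mathfrak E_\nu(P_su)\le\mathfrak E(u)+c_s\mathrm{Lip}(u)^2\,W_2(\pi,\nu)^2.\tag{3}$$

The transport distance $\varepsilon$ enters (3) only as $\varepsilon^2/s$, while smoothing moves $u$ by at most $s\|Lu\|$. The choice $s\asymp\varepsilon$ makes both errors linear. This leads to our main inequality. Put
$$N(w)=\|Lw\|+\sqrt{K\,\mathfrak E(w)}.$$

**Theorem 1.** *Let $\pi,\pi'\in\mathcal C_K$, let $\varepsilon=W_2(\pi,\pi')$, and let $(X,Y)$ be an optimal coupling. For Lipschitz $w\in\mathrm{dom}(L)$ and $u\in\mathrm{dom}(L')$, the quantity*
$$B(u,w)=\mathbb E\big[w(X)\,L'u(Y)-u(Y)\,Lw(X)\big]$$
*satisfies*
$$|B(u,w)|\le C\varepsilon\big(\mathrm{Lip}(u)N(w)+\mathrm{Lip}(w)N'(u)+K\varepsilon\,\mathrm{Lip}(u)\mathrm{Lip}(w)\big).\tag{4}$$

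*Proof sketch.* By (3), two regular functions that agree along the coupling up to $O(\varepsilon)$ have energies that agree up to $O(\varepsilon)$. A bootstrap shows that every function regular for one generator has such a partner regular for the other. Polarization gives (4). See Appendix B. $\square$

**Theorem 2.** *Let $\pi,\pi'\in\mathcal C_K$ and $\varepsilon=W_2(\pi,\pi')>0$. For all $\mu,t>0$ and all observables with $[f],[h]<\infty$,*
$$\|\mu R_\mu f-\mu R'_\mu f\|_{L^1(\pi)}\le C\big(1+\sqrt{K/\mu}\big)[f]\,\varepsilon,\tag{5}$$
$$\Big|\int h\,(P_tf-P'_tf)\,d\pi\Big|\le C\big(\|h\|+\sqrt t\,[h]\big)[f]\,\varepsilon,\tag{6}$$
$$\|P_tf-P'_tf\|_{L^1(\pi)}\le C\Big(1+\sqrt{Kt}+\sqrt{\log(1+t/\varepsilon^2)}\Big)[f]\,\varepsilon.\tag{7}$$

Bound (6) controls time correlations, and forecasts from the initial law $h\pi$. Nonconvexity costs a factor $\sqrt{Kt}$, where a Gronwall argument would give $e^{Kt}$.

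For $K=0$, (5) is uniform in $\mu$ and gives
$$W_1(\pi,\pi')\le\sup_{\mu>0}\ \sup_{\mathrm{Lip}(f)\le1}\|\mu R_\mu f-\mu R'_\mu f\|_{L^1(\pi)}\le C\,W_2(\pi,\pi').\tag{8}$$
So the distance between the two dynamics lies between two distances between their equilibria.

For well-conditioned potentials we can control the whole law $\rho_t$ of the stationary pair $(X_0,X_t)$. This is the law of the training data used by transfer operator methods.

**Theorem 3.** *In Example 1, suppose that $mI\preceq\nabla^2V,\nabla^2V'\preceq\kappa mI$ with $m>0$. Then*
$$\sup_{t>0}W_2(\rho_t,\rho'_t)\le C\kappa\,W_2(\pi,\pi').$$

## 4 Empirical risk minimization

Let $\widehat\pi$ be any approximation of $\pi\in\mathcal C_K$. It may be an empirical measure of dependent or corrupted samples, and it need not satisfy (CB).

**Plug-in estimator.** Choose $\pi'\in\mathcal C_K$ minimizing $W_2(\cdot,\widehat\pi)$ up to $1/n$. Then
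$$W_2(\pi,\pi')\le2W_2(\pi,\widehat\pi)+1/n.$$
Hence any rate for $\mathbb E\,W_2(\pi,\widehat\pi)$ is also a rate for (5) and (6). Two examples with $n$ independent samples are the following.

- On Euclidean $\mathbb R^d$, suppose $\mathbb E\big(\sum_i i^{2\alpha}X_i^2\big)^2\le1$ for some $\alpha>1/2$. The empirical measure has rate $(\log n)^{-\alpha}$ [11], so the resolvent is learned at this rate uniformly in $d$.
- On a flat torus of dimension $d\ge3$, suppose the density is bounded below and has bounded $\beta$-Hölder norm, $\beta>2$. Smoothed estimators have rate $n^{-(\beta+1)/(2\beta+d)}$ [12]. This is the minimax rate found in [7] for a single eigenspace.

**Robust energy risk.** The projection can be replaced by a convex problem. Fix $f$ with $\mathrm{Lip}(f)\le1$, and set
$$J_\nu(u)=\int\big(|\nabla u|^2+\mu(u-f)^2\big)\,d\nu.$$
The minimizer of $J_\pi$ is $u_*=\mu R_\mu f$. The excess risk is the energy error used in [1]:
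$$J_\pi(u)-J_\pi(u_*)=\mathfrak E(u-u_*)+\mu\|u-u_*\|^2.$$
In place of Tikhonov regularization we use the adversarial surrogate of [13], with $\gamma=36\sqrt\mu/\varepsilon$:
$$\widehat J(u)=\int\sup_y\big\{|\nabla u(y)|^2+\mu(u-f)^2(y)-\gamma\,\mathsf d(x,y)^2\big\}\,d\widehat\pi(x)+\gamma\varepsilon^2.$$

**Theorem 4.** *Let $\pi\in\mathcal C_K$, $W_2(\pi,\widehat\pi)\le\varepsilon$, $\mu\ge2K$ and $0<\theta:=\varepsilon\sqrt\mu\le1/4$. Then $J_\pi\le\widehat J$ on $\mathcal F$, and*
$$\inf_{\mathcal F}\widehat J\le J_\pi(u_*)+80\,\theta.$$
*Every $\widehat u\in\mathcal F$ minimizing $\widehat J$ up to $\theta$ therefore has excess risk at most $81\,\varepsilon\sqrt\mu$.*

## 5 Spectral learning bounds

In [1], spectral errors are governed by a distortion between the kernel norm and the energy norm. Here the corresponding quantity is intrinsic:
$$\eta_j=\sup\Big\{\frac{\mathrm{Lip}(u)}{\sqrt{\lambda_j}\,\|u\|}:\ 0\ne u\in\mathrm{span}(f_0,\dots,f_j)\Big\},$$
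where $f_i$ are orthonormal eigenfunctions for $\lambda_i$. We set $\eta_j=\infty$ if these do not exist. For the distance $W_\infty$ no distortion appears.

**Theorem 5.** *Let $\pi\in\mathcal C_K$ and $j\ge1$.*

*(a) Let $\nu$ be any measure, and let $\delta$ be either $W_\infty(\pi,\nu)$ or $\eta_jW_2(\pi,\nu)$. If $2\delta\sqrt{\lambda_j+K}<1$, then*
$$\lambda_j(\nu)\le\frac{\lambda_j}{\big(1-2\delta\sqrt{\lambda_j+K}\big)^2}.\tag{9}$$
*In particular, for $\pi,\pi'\in\mathcal C_0$,*
$$\sup_{j\ge1}\big|\lambda_j^{-1/2}-\lambda_j'^{-1/2}\big|\le2\,W_\infty(\pi,\pi').\tag{10}$$

*(b) Let $\pi'\in\mathcal C_K$, let $\mu>0$ with $\mu\ge2K$, and let $(X,Y)$ be a $W_\infty$-optimal coupling. On the $L^2$ space of the coupling, define $Q=\mu R_\mu\,\mathbb E[\,\cdot\,|X]$ and $Q'=\mu R'_\mu\,\mathbb E[\,\cdot\,|Y]$. Then*
$$\|Q-Q'\|_{\rm op}\le8\sqrt\mu\;W_\infty(\pi,\pi').$$

When both measures satisfy (CB), (9) applies in both directions. It is a relative bound, so in $W_\infty$ an exponentially small transition rate is as stable as a rate of order $K$. Part (b) and the Davis–Kahan theorem give linear $L^2$ bounds for isolated eigenspaces.

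Now suppose $W_p(\pi,\widehat\pi)\le\varepsilon$ with $p\in\{2,\infty\}$, and set
$$\widehat\lambda_j=\sup\{\lambda_j(\nu):W_p(\nu,\widehat\pi)\le\varepsilon\}.$$
This ball contains $\pi$ and has diameter at most $2\varepsilon$. Put $\eta=\eta_j$ if $p=2$, and $\eta=1$ if $p=\infty$. Whenever $4\eta\varepsilon\sqrt{\lambda_j+K}<1$, (9) gives
$$\lambda_j\le\widehat\lambda_j\le\lambda_j\big(1-4\eta\varepsilon\sqrt{\lambda_j+K}\big)^{-2}.$$
The left inequality holds for all $j$ and needs no curvature bound. The estimator never reports more eigenvalues below a threshold than there are.

## 6 Optimality

**Proposition 2.**

*(a) The linear rate is optimal. No procedure that sees only an $\varepsilon$-approximation of $\pi\in\mathcal C_0$ in $W_2$ can guarantee an error below $\varepsilon$ in $\lambda_1^{-1/2}$, even when $\eta_1=1$.*

*(b) For every $p\in[1,2)$, inequality (5) fails with $W_p$ in place of $W_2$, even for $K=0$, $\mu=1$ and $\mathcal X=\mathbb R^2$.*

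*(c) Without a curvature bound, $\lambda_1$ is not continuous in $W_\infty$. The dependence on $K$ in (9) cannot be improved to $o(\sqrt K)$.*

The example in (b) uses the classical corner singularity of the Neumann problem. Second derivatives on convex domains are square integrable and in general no better. By duality, $W_2$ is the threshold.

## 7 Conclusion

Under a curvature lower bound, errors in the equilibrium pass linearly to the resolvent, the correlations and the spectrum, in any dimension.

Several limitations remain. The $W_2$ forecast bounds are in $L^1$, and we do not know whether the logarithm in (7) is needed. We did not remove $\kappa$ from Theorem 3. State spaces with boundary, such as that of the Cox–Ingersoll–Ross process, are not treated. Our estimators are variational, and we make no claim about their computational cost.

---

# Supplementary Material

## A Background

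For $\pi\in\mathcal C_K$ we use three known inequalities [10, Theorems 3.2.4, 4.7.2 and 5.6.1]. The third is Wang's [9].
$$|\nabla P_su|\le e^{Ks}P_s|\nabla u|,\tag{G}$$
$$|\nabla P_su|^2\le c_s\,P_s(u^2),\tag{R}$$
$$(P_sv(y))^2\le e^{c_s\mathsf d(x,y)^2}P_s(v^2)(x)\qquad(v\ge0).\tag{H}$$
The sharp constant in (R) and (H) is $K/(1-e^{-2Ks})\le c_s$. Under curvature at least $m>0$, (G) holds with the factor $e^{-ms}$.

By completeness, every locally Lipschitz function in $L^2(\pi)$ with finite energy lies in the form domain. Also, $P_su$ is smooth for $s>0$. Measures in $\mathcal C_0$ have $\lambda_1>0$ [5].

**Proof of Proposition 1.** Put $a=(P_s|\nabla u|(y))^2$, $b=P_s(|\nabla u|^2)(x)$ and $z=c_s\mathsf d(x,y)^2$. By (G), the left side of (1) is at most $a$. By (H), $a\le be^z$, which proves (1).

It follows that $a-b\le a(1-e^{-z})\le\mathrm{Lip}(u)^2z$, which proves (2). Integrating (2) over an optimal coupling, and using the invariance of $\pi$, gives (3). $\square$

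## B Transport framework

### B.1 Proof of Theorem 1

The claim is trivial if $\varepsilon=0$ or if $u$ or $w$ is constant. Otherwise put $\bar N(v)=N(v)+2K\varepsilon\,\mathrm{Lip}(v)$, define $\bar N'$ likewise, and set
$$\ell=\mathrm{Lip}(w)+\mathrm{Lip}(u),\qquad M=\bar N(w)+\bar N'(u),\qquad s=\ell\varepsilon/M.$$
Then $Ks\le1/2$, $c_s\le1/s$ and $\ell\varepsilon=sM$.

Call $v\in\mathrm{dom}(L)$ *$c$-regular* if
$$\mathrm{Lip}(v)\le c\ell,\qquad\|Lv\|\le cM,\qquad K\mathfrak E(v)\le c^2M^2.$$
Use the same term on the primed side. Both $w$ and $u$ are $1$-regular.

**Step 1: comparison of energies.** Let $v\in\mathrm{dom}(L)$ be Lipschitz, let $v'\in\mathrm{dom}(L')$, and put $D=\|v(X)-v'(Y)\|$. We claim that
$$\mathfrak E'(v')-\mathfrak E(v)\le2Ks\,\mathfrak E'(v')+2\|L'v'\|\big(\varepsilon\,\mathrm{Lip}(v)+s\|Lv\|+D\big)+\frac{\varepsilon^2\mathrm{Lip}(v)^2}{s}.\tag{11}$$

Let $\tilde v=e^{-Ks}P_sv$, so that $\mathrm{Lip}(\tilde v)\le\mathrm{Lip}(v)$. Since $\mathfrak E'(v'-\tilde v)\ge0$, (3) gives
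$$2\mathfrak E'(v',\tilde v)\le\mathfrak E'(v')+\mathfrak E(v)+\varepsilon^2\mathrm{Lip}(v)^2/s.$$
On the other hand,
$$\mathfrak E'(v',\tilde v)=e^{-Ks}\mathfrak E'(v')-\int L'v'\,(\tilde v-e^{-Ks}v')\,d\pi'.$$
Comparing $\tilde v(Y)$ with $\tilde v(X)$, then with $e^{-Ks}v(X)$, and then with $e^{-Ks}v'(Y)$, we get
$$\|\tilde v-e^{-Ks}v'\|_{L^2(\pi')}\le\varepsilon\,\mathrm{Lip}(v)+s\|Lv\|+D.$$
Together with $e^{-Ks}\ge1-Ks$, these three displays prove (11).

The same inequality holds with the two measures exchanged. Therefore, if $v,v'$ are $c$-regular and $D\le csM$, then
$$|\mathfrak E(v)-\mathfrak E'(v')|\le9c^2sM^2.\tag{12}$$

**Step 2: transfer of regularity.** We show that each $1$-regular $v\in\mathrm{dom}(L)$ has a $9$-regular partner $v'\in\mathrm{dom}(L')$ with $D\le9sM$. Set
$$q=P_sv,\qquad v'=(I-sL')^{-1}q=\int_0^\infty e^{-r}P'_{sr}q\,dr,\qquad A=\|L'v'\|<\infty.$$
By (G), $\mathrm{Lip}(q)\le2\ell$ and $\mathrm{Lip}(v')\le4\ell$. Since $q-v'=-sL'v'$,
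$$D\le s\|Lv\|+2\ell\varepsilon+sA\le s(3M+A).$$
The spectral theorem, with $\lambda(1+s\lambda)^2\ge\lambda+2s\lambda^2$, and then (3) give
$$\mathfrak E'(v')+2sA^2\le\mathfrak E'(q)\le e^{2Ks}\big(\mathfrak E(v)+sM^2\big)\le\mathfrak E(v)+7sM^2.\tag{13}$$
In particular $K\mathfrak E'(v')\le5M^2$.

Now apply (11) with the measures exchanged:
$$\mathfrak E(v)-\mathfrak E'(v')\le2sM^2+2M(4sM+sA+D)+16sM^2\le32sM^2+4sMA.$$
Adding this to (13) yields $2A^2\le39M^2+4MA$. Hence $A\le6M$, and the claim follows.

**Step 3: polarization.** Let $w'$ be the partner of $w$. By the symmetric construction, let $u^\circ\in\mathrm{dom}(L)$ be the partner of $u$. In the first term of $B$ replace $w(X)$ by $w'(Y)$, and in the second replace $u(Y)$ by $u^\circ(X)$. This gives
$$\big|B(u,w)-\mathfrak E(w,u^\circ)+\mathfrak E'(w',u)\big|\le18sM^2.$$
The pairs $(w\pm u^\circ,\,w'\pm u)$ satisfy (12) with $c=18$. By polarization,
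$$|B(u,w)|\le CsM^2=C\varepsilon\ell M.$$

Finally, $B$ is unchanged when $(u,w)$ is replaced by $(\tau u,w/\tau)$. By the inequality of arithmetic and geometric means, the infimum over $\tau>0$ of the corresponding product $\ell M$ is at most
$$2\big(\mathrm{Lip}(u)\bar N(w)+\mathrm{Lip}(w)\bar N'(u)\big).$$
This is (4). $\square$

### B.2 Proof of Theorem 2

For either measure and all $r>0$,
$$\mathrm{Lip}(P_rf)\le e\,[f],\qquad N(P_rf)\le[f]/\sqrt r.\tag{14}$$
The first bound is (G) when $Kr\le1$ and (R) when $Kr\ge1$. The second follows from the spectral theorem. For $|h|\le1$, (R) also gives
$$\mathrm{Lip}(P_rh)\le r^{-1/2}+\sqrt K.\tag{15}$$

**Proof of (5).** If $K\varepsilon\ge\sqrt\mu$, the left side is at most $2\|f\|_\infty\le2[f]\,\varepsilon\sqrt{K/\mu}$. So assume $K\varepsilon<\sqrt\mu$.

Take $|h|\le1$, and put $u=\mu R'_\mu f$, $w=R_\mu h$ and $a=1+\sqrt{K/\mu}$. By (14), (15) and the spectral theorem,
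$$\mathrm{Lip}(u)\le e[f],\quad N'(u)\le\sqrt\mu\,[f],\quad\mathrm{Lip}(w)\le2a/\sqrt\mu,\quad N(w)\le a.$$
Theorem 1 gives $|B(u,w)|\le Ca[f]\varepsilon$. Since $L'u=\mu(u-f)$ and $Lw=\mu w-h$,
$$B(u,w)=\mathbb E[h(X)u(Y)]-\mathbb E[\mu w(X)f(Y)].$$
Replacing $Y$ by $X$ costs at most $C[f]\varepsilon$, and leaves $\int h\,(\mu R'_\mu f-\mu R_\mu f)\,d\pi$. Take the supremum over $h$.

**Proof of (6).** If $K\varepsilon\sqrt t\ge1$, both (6) and (7) follow from $|P_tf-P'_tf|\le2\|f\|_\infty$. So assume $K\varepsilon\sqrt t<1$.

The function $\psi(r)=\mathbb E[P_{t-r}h(X)\,P'_rf(Y)]$ is continuous on $[0,t]$. On $(0,t)$ its derivative is $B(P'_rf,P_{t-r}h)$. Replacing $Y$ by $X$ in $\psi(0)$ and $\psi(t)$, we get
$$\Big|\int h\,(P_tf-P'_tf)\,d\pi\Big|\le C\|h\|\,[f]\,\varepsilon+\int_0^t|B(P'_{t-r}f,P_rh)|\,dr.\tag{16}$$
By (4) and (14), the last integral is at most $C[f][h](\varepsilon\sqrt t+Kt\varepsilon^2)$. This proves (6).

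**Proof of (7).** The error $e_t=P_tf-P'_tf$ is $C[f]$-Lipschitz. Therefore
$$\|e_t-P_{\varepsilon^2}e_t\|\le\varepsilon\,\mathfrak E(e_t)^{1/2}\le C[f]\varepsilon.$$
It thus suffices to bound (16) for $h=P_{\varepsilon^2}h_0$ with $|h_0|\le1$.

The spectral theorem gives $\int_0^\infty r\|LP_rh_0\|^2dr\le1/4$ and $\mathfrak E(P_rh)\le1/r$. By Cauchy–Schwarz,
$$\int_0^tN(P_rh)\,dr\le\tfrac12\sqrt{\log(1+t/\varepsilon^2)}+2\sqrt{Kt}.$$
This controls the first term of (4). By (14) and (15), the other two contribute at most
$$C[f]\varepsilon\int_0^t\big(r^{-1/2}+\sqrt K\big)\big((t-r)^{-1/2}+K\varepsilon\big)dr\le C[f]\varepsilon\big(1+\sqrt{Kt}\big).\qquad\square$$

For the lower bound in (8), let $\mu\to0$. The $1$-Lipschitz functions $\mu R'_\mu f$ converge to $\int f\,d\pi'$ in $L^2(\pi')$. They therefore converge pointwise, and in $L^1(\pi)$ by domination. Likewise $\mu R_\mu f\to\int f\,d\pi$. Kantorovich duality gives the claim.

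### B.3 Proof of Theorem 3

Rescale so that $\kappa m=1$. Let $\varepsilon=W_2(\pi,\pi')$, let $T$ be the Brenier map, and put $Y=T(X)$. Caffarelli's contraction theorem [14] states that $\nabla^2V\preceq I$ and $\nabla^2V'\succeq mI$ imply $\mathrm{Lip}(T)\le m^{-1/2}=\sqrt\kappa$. The same bound holds for $T^{-1}$. All tensor norms below are Hilbert–Schmidt norms.

**Interpolation.** Take $F\in C_c^\infty(\mathbb R^{2d})$ with $|\nabla F|\le1$, and set
$$G_r=(P_r\otimes P'_{t-r})F,\qquad\psi(r)=\mathbb E\,G_r(X,Y),\qquad A_{ik}=\partial_{x_i}\partial_{y_k}G_r.$$
Then $|\psi(0)-\int F\,d\rho'_t|\le\varepsilon$. By reversibility, $|\psi(t)-\int F\,d\rho_t|\le\varepsilon$. Also $\dot\psi=\mathbb E[(L_x-L'_y)G_r]$.

Write $\mathrm{div}_\pi\xi=\mathrm{div}\,\xi-\nabla V\cdot\xi$, which has mean zero. Apply this to $\xi(x)=(\nabla_xG_r)(x,Tx)$ and integrate by parts once more:
$$\mathbb E\,L_xG_r=-\mathbb E\sum_{i,k}\partial_iT_k\,A_{ik}=-\mathbb E\,\mathrm{tr}A+\sum_k\mathbb E\Big[(Y_k-X_k)\,\mathrm{div}_\pi\big(A_{\cdot k}(\cdot,T\cdot)\big)(X)\Big].$$
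The symmetric formula holds for $\mathbb E\,L'_yG_r$, and the traces cancel in the difference. Two integrations by parts give
$$\|\mathrm{div}_\pi\xi\|^2=\int\big(\mathrm{tr}[(\nabla\xi)^2]+\xi^\top\nabla^2V\,\xi\big)d\pi\le\|\nabla\xi\|^2+\|\xi\|^2,$$
and this extends to bounded Lipschitz fields. Hence
$$|\dot\psi(r)|\le C\sqrt\kappa\,\varepsilon\,\big(\|A\|_\infty+\|\nabla A\|_\infty\big).\tag{17}$$

**Derivative bounds.** Let $q$ be vector valued. Summing the squared gradient bound and (R) over its components gives
$$\|\nabla P_rq\|_\infty\le e^{-mr}\|\nabla q\|_\infty,\qquad\|\nabla P_rq\|_\infty\le r^{-1/2}\|q\|_\infty.\tag{18}$$
Apply the second bound to Duhamel's formula
$$\nabla P_rq=P_r\nabla q-\int_0^rP_{r-\tau}(\nabla^2V\,\nabla P_\tau q)\,d\tau$$
for $r\le1$, and use the semigroup property for $r>1$. We obtain
$$\|\nabla P_rq\|_\infty+\|\nabla^2P_rq\|_\infty\le C(1+r^{-1/2})e^{-mr}\|\nabla q\|_\infty.\tag{19}$$

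Suppose $r\le t/2$. In the variable $x$, start from $|\nabla_xF|\le1$. One derivative then costs $1$, and two cost $C(1+r^{-1/2})$. In the variable $y$, apply the second bound of (18) for time $t/4$. Then apply the first bound of (18), or (19), for the remaining time. One derivative costs $Ct^{-1/2}e^{-mt/4}$, and a second costs a further factor $C(1+t^{-1/2})$. For $r\ge t/2$, exchange the variables. Thus
$$\|A\|_\infty+\|\nabla A\|_\infty\le C\big(1+\min(r,t-r)^{-1/2}\big)\,t^{-1/2}e^{-mt/4}.$$
These bounds also justify the integrations by parts above. The integral of the right side over $r$ is at most $C(1+\sqrt t)e^{-mt/4}\le C\sqrt\kappa$. By (17) and duality, $W_1(\rho_t,\rho'_t)\le C\kappa\varepsilon$.

**Tensorization.** We finish with a standard argument. The measures $\pi^{\otimes n}$ and $\pi'^{\otimes n}$ satisfy the same hypotheses, so
$$W_1(\rho_t^{\otimes n},\rho_t'^{\otimes n})\le C\kappa\sqrt n\,\varepsilon.$$
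The distance between two $n$-tuples is at least $\sqrt n$ times the $W_2$ distance between their empirical measures. These empirical measures converge in expected $W_2$ to $\rho_t$ and $\rho'_t$. Let $n\to\infty$. $\square$

## C Empirical estimation

**Proof of Theorem 4.** Couple $X\sim\pi$ and $\widehat X\sim\widehat\pi$ optimally. Choosing $y=X$ in the supremum at $\widehat X$ shows that $J_\pi\le\widehat J$.

For the upper bound, put $s=\theta/\mu$ and $v=P_su_*\in\mathcal F$. Then $Ks\le\theta/2$ and $\gamma=36/s$. By (G),
$$\mathrm{Lip}(u_*)\le\mu/(\mu-K)\le2,\qquad\mathrm{Lip}(v-f)^2\le11.$$
Inequality (2) and Young's inequality give, for all $x,y$,
$$|\nabla v(y)|^2\le(1+2\theta)P_s(|\nabla u_*|^2)(x)+4\,\mathsf d(x,y)^2/s,$$
$$\mu(v-f)^2(y)\le(1+\theta)\mu(v-f)^2(x)+14\,\mathsf d(x,y)^2/s.$$
Take $x=X$ and use $\mathsf d(X,y)^2\le2\mathsf d(\widehat X,y)^2+2\mathsf d(X,\widehat X)^2$. Taking the supremum in $y$ and then the expectation,
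$$\widehat J(v)\le(1+2\theta)\big(\mathfrak E(u_*)+\mu\|v-f\|^2\big)+2\gamma\varepsilon^2.$$

Now $J_\pi(u_*)\le J_\pi(f)\le1$, and $\|Lu_*\|\le\sqrt\mu/2$ by the spectral theorem. So $\sqrt\mu\,\|v-u_*\|\le\theta/2$, and the bracket is at most $J_\pi(u_*)+2\theta$. Since $2\gamma\varepsilon^2=72\theta$, we get $\widehat J(v)\le J_\pi(u_*)+77\theta$. $\square$

## D Spectral learning bounds

**Proof of Theorem 5(a).** We may assume $\delta>0$. Let $(X,Y)$ be an optimal coupling of $\pi$ and $\nu$ for the relevant distance. For $s>0$, define the linear map
$$u\mapsto v=e^{-\vartheta}P_su,\qquad\vartheta=Ks+c_s\delta^2/2.$$

Suppose first that $\delta=W_\infty$. By (1), $|\nabla v|^2\le P_s(|\nabla u|^2)(x)$ throughout the closed ball of radius $\delta$ about $x$. Use this at $Y$ and along a minimizing geodesic from $X$ to $Y$. We get
$$\mathfrak E_\nu(v)\le\mathfrak E(u),\qquad\|v(Y)-v(X)\|\le\delta\,\mathfrak E(u)^{1/2}.\tag{20}$$
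Take $\lambda$ slightly larger than $\lambda_j$, and a $(j+1)$-dimensional $E\subset\mathcal F$ on which $\mathfrak E(u)\le\lambda\|u\|^2$. For unit $u\in E$,
$$\mathfrak E_\nu(v)\le\lambda,\qquad\|v(Y)-v(X)\|\le\delta\sqrt\lambda.\tag{21}$$

If instead $\delta=\eta_jW_2$, take $\lambda=\lambda_j$ and $E=\mathrm{span}(f_0,\dots,f_j)$. Then (21) follows from (3), (G) and $1+c_s\delta^2\le e^{c_s\delta^2}$.

In both cases Jensen's inequality gives $\|P_su\|\ge e^{-s\lambda}$. Put $z=\delta\sqrt{\lambda+K}<1/2$ and $s=\delta/(2\sqrt{\lambda+K})$. Then $\vartheta+s\lambda\le z+z^2/2$, so
$$\|v\|_{L^2(\nu)}\ge e^{-z-z^2/2}-z\ge1-2z.$$
The image of $E$ is therefore an admissible subspace for $\nu$, and its Rayleigh quotients are at most $\lambda(1-2z)^{-2}$. Letting $\lambda\downarrow\lambda_j$ proves (9).

For $K=0$, (9) reads $\lambda_j(\nu)^{-1/2}\ge\lambda_j^{-1/2}-2\delta$, which is trivial when the right side is nonpositive. Symmetry gives (10). $\square$

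**Proof of Theorem 5(b).** Put $\delta=W_\infty$ and $\theta=\delta\sqrt\mu$. Since $0\preceq Q,Q'\preceq I$, we may assume $0<\theta\le1/8$. For $\|F\|=1$,
$$1-\langle F,QF\rangle=\min_u\big\{\mu^{-1}\mathfrak E(u)+\|u(X)-F\|^2\big\},$$
and likewise for $Q'$. The minimizer is $u(X)=QF$. It satisfies
$$\|u\|\le1,\quad\|u(X)-F\|\le1,\quad\mathfrak E(u)\le\mu,\quad\|Lu\|\le\mu.$$

Define $v$ as above with $s=\theta/\mu$. Then $\vartheta\le\theta$. By (20), $\mathfrak E'(v)\le\mathfrak E(u)$ and
$$\|v(Y)-u(X)\|\le\delta\sqrt\mu+\vartheta+s\mu\le3\theta.$$
Using $v$ as a competitor for $Q'$ gives $\langle F,(Q-Q')F\rangle\le6\theta+9\theta^2\le8\theta$. Exchange the measures and use self-adjointness. $\square$

## E Optimality

**Proof of Proposition 2(a).** The Gaussian $\mathcal N(0,\sigma^2)$ has $\lambda_1^{-1/2}=\sigma$ and $\eta_1=1$. For $\varepsilon<1$, both choices $\sigma=1\pm\varepsilon$ lie at $W_2$ distance $\varepsilon$ from $\mathcal N(0,1)$. Any answer based on $\mathcal N(0,1)$ errs by at least $\varepsilon$ for one of them. Other values of $\varepsilon$ follow by scaling.

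**(b)** We may assume $1<p<2$. Let $q=p/(p-1)>2$, and suppose that (5) holds with $W_p$. Fix a bounded Lipschitz $f$, and put
$$\Phi(\pi)=\min J_\pi=\int f(f-R_1f)\,d\pi.$$
The function $f(f-R'_1f)$ is Lipschitz uniformly in $\pi'\in\mathcal C_0$. Hence $|\Phi(\pi)-\Phi(\pi')|\le C_fW_p(\pi,\pi')$ on $\mathcal C_0$.

Let $\pi\in\mathcal C_0$ be strongly log-concave, and put $u=R_1f$ and $H=|\nabla u|^2+(u-f)^2$. By elliptic regularity, $H$ is locally Lipschitz. For a smooth compactly supported field $\xi$ and small $|t|$, the measure $\pi^t=(\mathrm{id}+t\xi)_\#\pi$ lies in $\mathcal C_0$. Therefore
$$-C_f|t|\,\|\xi\|_{L^p(\pi)}\le\Phi(\pi^t)-\Phi(\pi)\le\int H\,d(\pi^t-\pi)=t\int\nabla H\cdot\xi\,d\pi+o(t).$$
Using both signs of $t$ gives $\|\nabla H\|_{L^q(\pi)}\le C_f$. Since $(u-f)^2$ is uniformly Lipschitz,
$$\big\|\nabla|\nabla R_1f|^2\big\|_{L^q(\pi)}\le C'_f\tag{22}$$
for all such $\pi$.

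Choose $\alpha>1$ with $q(3-2\alpha)\ge2$. In polar coordinates $(r,\varphi)$, let $S$ be the convex sector $0<\alpha\varphi<180^\circ$. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ near $0$. On $S$, set
$$u=\chi(r)\,r^\alpha\cos(\alpha\varphi),\qquad f=u-\Delta u+x\cdot\nabla u.$$
Near the origin $f=(1+\alpha)u$. Both functions are bounded and Lipschitz, and we extend them as such to the plane. The function $u$ satisfies the Neumann condition, so it minimizes
$$J_S(v)=\int_S\big(|\nabla v|^2+(v-f)^2\big)e^{-|x|^2/2}dx.$$

Take a smooth convex $\omega\ge0$ vanishing exactly on $\overline S$. Let $J_k$ be the same functional on $\mathbb R^2$ with weight $e^{-|x|^2/2-k\omega}$, and let $u_k$ be its minimizer. Then
$$J_S(u_k)\le J_k(u_k)\le J_k(u)\to J_S(u).$$
So $u_k\to u$ in the weighted $H^1$ space of $S$. By (22) and weak compactness, $\nabla|\nabla u|^2$ is in $L^q$ near the vertex. But there $|\nabla u|^2=\alpha^2r^{2\alpha-2}$, and $r^{2\alpha-3}\notin L^q$. This is a contradiction.

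**(c)** Let $\pi$ be uniform on the unit circle, so that $\lambda_1=1$. Put
$$\pi_k=Z^{-1}e^{-\cos kx}\,\pi,\qquad Z=\int e^{\cos x}d\pi>1.$$
Then $\pi_k\in\mathcal C_{k^2}$. Both measures give the same mass to each period, so $W_\infty(\pi,\pi_k)\le7/k$.

The circle diffeomorphisms $\zeta_k(x)=Z^{-1}\int_0^xe^{\cos ky}dy$ converge uniformly to the identity. Under $\pi_k$, the function $\sin\zeta_k$ has energy $1/(2Z^2)$, and its variance tends to $1/2$. Hence $\limsup_k\lambda_1(\pi_k)\le Z^{-2}<1$.

This proves the discontinuity. It also contradicts any version of (9) with $o(\sqrt K)$ in place of $\sqrt K$, applied with base measure $\pi_k$ and $\nu=\pi$. $\square$
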